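# Dimension-free policy mirror descent from random rollouts for constrained MDPs with large state spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*— We show that a discounted constrained Markov decision process can be solved in polynomial time from trajectories of the uniformly random policy, with no dependence on the number of states or features. We assume that the differences between the action values of each policy are close in mean square to a bounded linear functional of known, possibly infinite-dimensional, features. State values are unrestricted, Bellman completeness is not assumed, and the data need to cover only the comparator policy. The output is one stationary policy that is $\epsilon$-optimal and $\epsilon$-feasible. The critic solves a linear system that may be ill-conditioned. We prove that every near-null direction of this system has substantial mass on one small set of states, and we remove these directions with a spectral filter. The same critic gives dimension-free off-policy evaluation in polynomial time.**

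## I. Introduction

Policy mirror descent solves constrained Markov decision processes (constrained MDPs) [1] at a rate that does not depend on the size of the state space. Ding and Jovanović [2] prove this for general Bregman distances. They also give a sample-based version for linear action values, whose bound involves the norm of the weights and the regression error, but not the number of features.

As printed, that version [2, Algorithm 2] completes each rollout with the *uniform* policy. Its regression therefore estimates the action values of the uniform policy, not those of the current iterate. The difference matters. Suppose action 1 leads to a state where both actions pay $0.6$, action 2 leads to a state where they pay $1$ and $0$, and there are no other rewards. The uniform critic then always prefers the wrong action.

The usual repair is to roll out every iterate. We ask whether the uniform rollouts already suffice for an efficient, dimension-free guarantee.

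**Our contribution:** We prove that they do (Theorem 8). One batch of random trajectories and polynomially many operations yield a nearly optimal, nearly feasible stationary policy. The result has four properties.

- The features may lie in any Hilbert space, with no eigenvalue decay.
- Only differences between action values are modeled.
- The approximation error is measured in mean square, and its tolerated size is independent of the dimension.
- Only the comparator policy must be covered.

To our knowledge, no dimension-free polynomial-time guarantee was known even without constraints, with exactly linear action values, and with all policies covered. We require a known behavior policy, and our polynomial has large exponents.

**Related work:** Linear action values and coverage do not suffice for learning from isolated transitions [3]. Trajectories do not suffice for evaluation when only the target policy is realizable and covered [4].

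Building on the state skipping of [5], Tkachuk et al. [6], [7] show that trajectories suffice in finite-horizon problems when all policies are linearly realizable and covered. Their sample sizes grow polynomially with the dimension $d$, the sup-norm error allowed in [6] shrinks as $d^{-2}$, and they leave computational efficiency open. Zheng [8] recently gave a polynomial-time method for finite-dimensional all-policy linear realizability. These are the closest results, and for small $d$ the $\epsilon^{-2}$ rates of [6], [7] are much better than ours. Other offline methods assume Bellman completeness [9] or realizable density ratios [10], or have errors that depend on fitted weights [11].

We borrow several ideas. The estimating equation is a form of G-estimation [12] and of corrected returns [13]. Falling back on the behavior policy appears in [6], [14], and the rule for choosing a constraint is that of [15]. Lemma 2 adapts a perturbation argument of [5], [16] to discounted problems. Spectral filtering comes from robust statistics [17]. Lemma 5 is a form of the little Grothendieck theorem, proved as in [18]. The main new step is Lemma 6, which makes filtering applicable to policy evaluation.

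**Paper organization:** Section II sets up the problem. Section III analyzes the method given an accurate critic, and Section IV constructs that critic. Section V concludes, and the Appendix contains the proofs.

## II. Preliminaries

The constrained MDP has a measurable state space $S$, a finite action space $A$, a transition kernel $P$, a discount factor $\gamma\in[0,1)$, and an initial distribution $\rho$. The reward $r_0$ and the utilities $r_1,\dots,r_m$ map $S\times A$ to $[0,1]$. Let $H:=1/(1-\gamma)$. Policies are stationary and measurable, and we write $f(s,\pi):=\sum_a\pi(a\,|\,s)f(s,a)$.

For a bounded function $\ell$ on $S\times A$, let $V_\ell^\pi$ and $Q_\ell^\pi$ be the discounted state and action values of $\pi$ with reward $\ell$. The subscript $j$ stands for $r_j$. The problem is

$$\underset{\pi}{\text{maximize}}\;\; V_0^\pi(\rho)\qquad\text{subject to}\;\; V_j^\pi(\rho)\ge b_j,\quad j=1,\dots,m. \tag{1}$$

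Let $d_\rho^\pi$ be the normalized discounted state visitation distribution. The performance difference lemma [19] states that

$$V_\ell^{\pi'}(\rho)-V_\ell^{\pi}(\rho)=H\,\mathbb E_{s\sim d_\rho^{\pi'}}\big[Q_\ell^\pi(s,\pi')-Q_\ell^\pi(s,\pi)\big]. \tag{2}$$

All data come from a known behavior policy $\bar\pi$ with $\bar\pi(a\,|\,s)\ge 1/N$. For the uniform policy, $N=|A|$. Let $\bar P$ be its state transition operator, $\mu:=d_\rho^{\bar\pi}$, and $\nu:=\mu\circ\bar\pi$.

To draw a *sample*, run $\bar\pi$ from $\rho$ and take independent times $i,i'\ge0$, each equal to $t$ with probability $(1-\gamma)\gamma^t$. Record

$$(s,a):=(s_i,a_i),\qquad (s',a'):=(s_{i+i'+1},a_{i+i'+1}),$$

together with their rewards and utilities. Then $(s,a)\sim\nu$, and the trajectory has expected length $2H$.

*Assumption 1 (Single-Policy Coverage):* For a given $\kappa\ge1$, some feasible policy $\pi^\star$ satisfies $d_\rho^{\pi^\star}\le\kappa\mu$.

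Our guarantee holds against every such $\pi^\star$. Since $\mu\ge\rho/H$, the mismatch coefficient of [2] multiplied by $H$ is a valid $\kappa$ for all policies.

### A. Useful Problem Properties

Call $f$ *centered* if $f(\cdot,\bar\pi)=0$. The centered action value is

$$q_\ell^\pi(s,a):=Q_\ell^\pi(s,a)-Q_\ell^\pi(s,\bar\pi),$$

and $|q_j^\pi|\le H$. The symbol $\|\cdot\|$ denotes the $L^2(\nu)$ or $L^2(\mu)$ norm of a function, the Euclidean or Hilbert norm of a vector, and the operator norm of a linear map. We have

$$\|f(\cdot,\pi)\|\le\big\|\max_a|f(\cdot,a)|\big\|\le\sqrt N\,\|f\|. \tag{3}$$

For a function $u$ on $S$, let

$$Z_u(s,a):=\gamma P(I-\gamma\bar P)^{-1}u\,(s,a)=\gamma H\,\mathbb E[u(s')\,|\,s,a],$$

and define

$$Ku:=Z_u-Z_u(\cdot,\bar\pi),\qquad \mathcal A_\pi f:=f-K[f(\cdot,\pi)].$$

Lemma 1 expresses the values of any policy through rollouts of $\bar\pi$. It is proved in Appendix A.

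*Lemma 1 (Rollout Equation):* We have $\|Ku\|\le2H\|u\|$ and $\|\mathcal A_\pi f\|\le3H\sqrt N\|f\|$. For every $\pi$ and bounded $\ell$,

$$\mathcal A_\pi q_\ell^\pi=q_\ell^{\bar\pi},\qquad V_\ell^\pi(\rho)=H\,\mathbb E_\nu\big[\ell(s,a)+q_\ell^\pi(s,\pi)\big].$$

If $u$ is supported on states where the action matters, then $Ku$ is a scaled difference of action values. Appendix B proves this.

*Lemma 2 (Perturbation):* Fix $j$, $\pi$, and $\theta>0$. Suppose $|u|\le1$ and $u$ vanishes outside $\{s:\max_a|q_j^\pi(s,a)|>\theta/2\}$. Then there are policies $\pi',\pi''$ with

$$Ku=\frac{12NH^2}{\theta}\big(q_j^{\pi''}-q_j^{\pi'}\big).$$

## III. Method and Theory

### A. Thresholded Policy Mirror Descent

Let $D$ be the Bregman distance of a function on the simplex $\Delta_A$ that is 1-strongly convex in $\|\cdot\|_1$ and differentiable at the iterates. Let $D_0\ge1$ bound $D(p,\bar\pi(\cdot\,|\,s))$ for all $p$ and $s$. For $\epsilon\in(0,1]$, set

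$$\theta=\frac{\epsilon}{16H},\qquad T=\Big\lceil\frac{128H^4D_0}{\epsilon^2}\Big\rceil,\qquad \alpha=\frac1H\sqrt{\frac{2D_0}{T}}. \tag{4}$$

The critic may modify the policy that it is asked to evaluate. Given $p$, it chooses a *gate* $c:S\to[0,1]$ and evaluates $cp+(1-c)\bar\pi$.

---

**Algorithm 1** Thresholded Policy Mirror Descent

**Initialization:** $p^0=\bar\pi$.

**For** $t=0,\dots,T-1$:

1. Call the critic on $p^t$. Receive a gate $c^t$ and estimates $\{\hat q_j^t,\hat V_j^t\}_{j=0}^m$ for $\pi^t:=c^tp^t+(1-c^t)\bar\pi$.
2. Let $j_t$ be any $j\ge1$ with $\hat V_j^t<b_j-3\epsilon/4$. If there is none, let $j_t=0$.
3. Let $E_t:=\{s:\max_a|\hat q_{j_t}^t(s,a)|>\theta\}$. On $E_t$, let $g^t$ be $\hat q^t_{j_t}$ clipped to $[-H,H]$. Elsewhere, let $g^t=0$.
4. For $s\in S$, define
$$p^{t+1}(\cdot\,|\,s):=\underset{p\in\Delta_A}{\arg\max}\;\alpha\langle g^t(s,\cdot),p\rangle-D\big(p,p^t(\cdot\,|\,s)\big).$$

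**Output:** the iterate $\pi^{\rm out}$ with the largest $\hat V_0^t$ among the $\pi^t$ with $j_t=0$.

---

Step 2 replaces the dual gradient update and makes strict feasibility unnecessary. The threshold in step 3 ensures that

$$p^t=\bar\pi\quad\text{outside}\quad S_t:=E_0\cup\dots\cup E_{t-1}. \tag{5}$$

*Remark 1:* The KL distance allows $D_0=\max(1,\log N)$, and the distance $\frac{|A|}2\|p-p'\|^2$ allows $D_0=|A|$. As in [2], a policy is computed at a state by replaying the recursion at that state.

### B. Convergence Analysis

Call the critic *accurate* at iteration $t$ if, for all $j$,

$$\mathbb E_\mu[1-c^t]\le\frac{\epsilon}{8\kappa H^2},\qquad \|\hat q_j^t-q_j^{\pi^t}\|\le\frac{\theta}{\sqrt{\kappa N}},\qquad |\hat V_j^t-V_j^{\pi^t}(\rho)|\le\frac\epsilon4. \tag{6}$$

*Theorem 3 (Convergence):* Let Assumption 1 hold. If the critic is accurate at every iteration, then $\pi^{\rm out}$ exists and

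$$V_0^{\pi^{\rm out}}(\rho)\ge V_0^{\pi^\star}(\rho)-\epsilon,\qquad V_j^{\pi^{\rm out}}(\rho)\ge b_j-\epsilon,\quad j=1,\dots,m. \tag{7}$$

The proof is in Appendix C. It remains to achieve (6) without running $\pi^t$.

## IV. Function Approximation

*Assumption 2 (Linear Action Differences):* There is a known centered map $\phi$ from $S\times A$ to a separable Hilbert space $\mathcal H$, with $\|\phi\|\le1$, and a known $W\ge1$. For every $j$ and $\pi$, some $w\in\mathcal H$ with $\|w\|\le W$ satisfies

$$\|q_j^\pi-\langle w,\phi\rangle\|\le\epsilon_{\rm app}.$$

The linear assumption of [2] implies this with $\epsilon_{\rm app}=0$, after the features are concatenated, centered, and rescaled. Assumption 2 also allows models whose state values have no structure. For example, let

$$P(\cdot\,|\,s,a)=\bar P(\cdot\,|\,s)+\langle\phi(s,a),\vartheta(\cdot)\rangle,\qquad r_j(s,a)=r_j(s,\bar\pi)+\langle\phi(s,a),w_j\rangle,$$

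with arbitrary $\bar P$ and $r_j(\cdot,\bar\pi)$. If $\|w_j\|\le W_0$ and $\|\int v\,d\vartheta\|\le W_0\|v\|_\infty$ for some $W_0\ge1$, then $W=HW_0$ suffices.

Pointwise confidence intervals are of little use here. A new state can have a large feature component in a direction that the data have never seen. We therefore allow $E_t$ to contain some wrongly included states and prevent their effect from growing.

For a failure probability $\delta\in(0,1)$, define

$$\begin{gathered}
\Lambda=\frac{12NH^2T}{\theta},\qquad \beta=\frac{\epsilon}{1300\,\kappa NH^4},\qquad \sigma=\frac{\sqrt{\beta/N}}{2000\,H\Lambda W},\qquad \zeta=\frac{\sigma}{H\sqrt N},\\
\omega=\frac\zeta\Lambda,\qquad \eta=\frac{\zeta\omega}{14},\qquad \tau=\frac{\eta^2}{8W^2},\qquad n=\Big\lceil\frac{6H^2}{\tau^2\eta^2}\log\frac{(2m+5)T}{\tau\delta}\Big\rceil .
\end{gathered} \tag{8}$$

Split the data into batches of $n$ samples, and let $\hat{\mathbb E}$ denote a batch average. Use the first batch to form $\hat\Sigma=\hat{\mathbb E}[\phi(s,a)\otimes\phi(s,a)]$. Let $(\lambda_i,e_i)_{i\le k}$ be its orthonormal eigenpairs with $\lambda_i\ge\tau$. Since $\operatorname{tr}\hat\Sigma\le1$, we have $k\le1/\tau$. For $x\in\mathbb R^k$, put

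$$\psi_i:=\frac{\langle e_i,\phi\rangle}{\sqrt{\lambda_i}},\qquad f_x:=\langle x,\psi\rangle,\qquad |x|_{\mathcal H}^2:=\sum_i\frac{x_i^2}{\lambda_i}.$$

Then $\psi$ is centered, $\|\psi(s,a)\|^2\le1/\tau$, and $\|f_x\|_\infty\le|x|_{\mathcal H}$.

---

**Algorithm 2** Filtered Critic

**Input:** a policy $p$. **Initialization:** $c\equiv1$.

**Repeat** at most $1/\tau$ times, and abort if nothing is returned:

1. Let $\pi=cp+(1-c)\bar\pi$. On a fresh batch, compute
$$\hat M=\hat{\mathbb E}\Big[\psi(s,a)\big(\psi(s,a)-\gamma H\psi(s',\pi)\big)^\top\Big],$$
$$\hat v_j=\hat{\mathbb E}\Big[\psi(s,a)\big(r_j(s,a)+\gamma Hr_j(s',a')\big)\Big].$$
2. If every singular value of $\hat M$ is at least $\sigma$, let $\hat x_j=\hat M^{-1}\hat v_j$ and **return** $c$ with
$$\hat q_j=f_{\hat x_j},\qquad \hat V_j=H\big(\hat{\mathbb E}[r_j(s,a)]+\langle\hat x_j,\hat{\mathbb E}[\psi(s,\pi)]\rangle\big).$$
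3. Otherwise, take a unit vector $y$ with $\|\hat M^\top y\|<\sigma$ and update
$$c(s)\leftarrow c(s)\big(1-\tau f_y(s,p)^2\big).$$

---

If $k=0$, step 2 returns $\hat q_j=0$. Write $\Psi f:=\mathbb E_\nu[\psi f]$. Because $\psi$ is centered, the means of $\hat M$ and $\hat v_j$ are given by

$$M_\pi x=\Psi\mathcal A_\pi f_x,\qquad v_j=\Psi q_j^{\bar\pi}. \tag{9}$$

*Lemma 4 (Sampling):* Let Assumption 2 hold with $\epsilon_{\rm app}\le\eta/2$. With probability at least $1-\delta$:

- (i) $\frac12\|x\|^2\le\|f_x\|^2\le2\|x\|^2$ for all $x$, and hence $\|\Psi\|\le\sqrt2$;
- (ii) for all $j$ and $\pi$, some $x$ has $|x|_{\mathcal H}\le W$ and $\|q_j^\pi-f_x\|\le\eta$;
- (iii) in $T$ calls of Algorithm 2, every batch average is within $\eta$ of its mean.

Appendix D proves Lemma 4. From now on we work on this event.

Call a set $U\subseteq S$ *complete* if, for every $u$ with $|u|\le1_U$, there is an $x$ with

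$$|x|_{\mathcal H}\le2\Lambda W,\qquad \|Ku-f_x\|\le\zeta. \tag{10}$$

We will prove that every $S_t$ is complete. Property (10) concerns bounded functions, whereas singular vectors are normalized in $L^2$ and can be very peaked. Lemma 5 bridges the two at no cost in dimension (Appendix E).

*Lemma 5 (Exceptional Set):* Let $\|\cdot\|_*$ be an inner-product norm on $\mathbb R^k$. Let $J:L^2(\mu)\to\mathbb R^k$ be bounded and linear, with $\|Ju\|_*\le1$ whenever $|u|\le1$. Then there is a set $B$ with $\mu(B)\le\beta$ such that $\|Ju\|_*\le3\|u\|/\sqrt\beta$ for all $u$ that vanish on $B$.

The key fact is that one small set accounts for the ill-conditioning of every policy the filter can visit (Appendix F).

*Lemma 6 (Localization):* Let $U$ be complete. There is a set $B$ with $\mu(B)\le\beta$ such that, for every policy $\pi$ equal to $\bar\pi$ outside $U$ and every unit vector $y$,

$$\|M_\pi^\top y\|\le2\sigma\quad\Longrightarrow\quad\|1_B\,f_y(\cdot,\pi)\|\ge\frac1{9H}.$$

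The algorithm does not know $B$. Still, each filter step lowers the gate on $B$ by a fixed amount in expectation, so the filter must stop early (Appendix G).

*Lemma 7 (Critic):* Suppose $p=\bar\pi$ outside a complete set. Then Algorithm 2 does not abort, its output satisfies (6), and $\|\hat q_j-q_j^\pi\|\le\omega$ for all $j$.

The completeness error $\zeta$ is needed only to control the filter. Once the filter stops, the critic has the much smaller error $\omega$, whatever the earlier errors were. This is why errors do not compound, and it closes the induction in Appendix H.

*Theorem 8 (Dimension-Free Learning from Random Rollouts):* Let Assumptions 1 and 2 hold with $\epsilon_{\rm app}\le\eta/2$, where $1/\eta=\operatorname{poly}(H,N,W,\kappa,D_0,1/\epsilon)$ is given by (8). Algorithm 1, with Algorithm 2 as its critic, uses at most

$$n\Big(1+\frac T\tau\Big)\;\le\;\operatorname{poly}(H,N,W,\kappa,D_0,1/\epsilon)\,\log\frac{m+2}{\delta}$$

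trajectories of $\bar\pi$. With probability at least $1-\delta$, it returns a stationary policy that satisfies (7). The running time, and the time to compute $\pi^{\rm out}(\cdot\,|\,s)$ at a state, are polynomial in this sample size and $m$. None of these quantities depends on $|S|$ or $\dim\mathcal H$.

Here time counts arithmetic operations, inner products of features, singular value decompositions of polynomial size, and single-state mirror steps.

The same critic evaluates a prescribed policy (Appendix I).

*Corollary 9 (Off-Policy Evaluation):* Let $\pi$ be a given policy with $d_\rho^\pi\le\kappa\mu$. Use $T=\lceil16\kappa H^2/\epsilon\rceil$ in (8), and let Assumption 2 hold with $\epsilon_{\rm app}\le\eta/2$. Then $V_0^\pi(\rho)$ can be estimated to within $\epsilon$, with probability at least $1-\delta$, under sample and time bounds of the form in Theorem 8.

## V. Conclusion

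Random rollouts suffice to solve constrained MDPs in polynomial time, independently of the numbers of states and features. The result needs only approximately linear action differences and coverage of one comparator.

The bounds are far from practical: with the other parameters fixed, $\eta$ scales as $\epsilon^{10}$. The optimal exponents remain open, as does an efficient extension to function classes without Hilbert structure.

## References

[1] E. Altman, *Constrained Markov Decision Processes*. CRC Press, 1999.

[2] D. Ding and M. R. Jovanović, "Policy gradient primal-dual mirror descent for constrained MDPs with large state spaces," in *Proc. IEEE CDC*, 2022.

[3] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," in *Proc. COLT*, 2022.

[4] Z. Jia, A. Rakhlin, A. Sekhari, and C.-Y. Wei, "Offline reinforcement learning: Role of state aggregation and trajectory data," arXiv:2403.17091, 2024.

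[5] G. Weisz, A. György, and C. Szepesvári, "Online RL in linearly $q^\pi$-realizable MDPs is as easy as in linear MDPs if you learn what to ignore," in *Proc. NeurIPS*, 2023.

[6] V. Tkachuk, G. Weisz, and C. Szepesvári, "Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability," arXiv:2405.16809, 2024.

[7] V. Tkachuk, C. Szepesvári, and X. Tan, "Trajectory data suffices for statistically efficient policy evaluation in fixed-horizon offline RL with linear $q^\pi$-realizability and concentrability," arXiv:2510.03494, 2025.

[8] Z. Zheng, "Computationally efficient offline policy optimization with all-policy linear realizability," arXiv:2611.11423, 2026.

[9] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, and A. Agarwal, "Bellman-consistent pessimism for offline reinforcement learning," in *Proc. NeurIPS*, 2021.

[10] K. Hong, Y. Li, and A. Tewari, "A primal-dual-critic algorithm for offline constrained reinforcement learning," arXiv:2306.07818, 2023.

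[11] X. Li and N. Jiang, "Q-MMR: Off-policy evaluation via recursive reweighting and moment matching," arXiv:2605.06474, 2026.

[12] J. M. Robins, "Optimal structural nested models for optimal sequential decisions," in *Proc. Second Seattle Symposium in Biostatistics*, 2004.

[13] A. Harutyunyan, M. G. Bellemare, T. Stepleton, and R. Munos, "Q($\lambda$) with off-policy corrections," in *Proc. ALT*, 2016.

[14] R. Laroche, P. Trichelair, and R. Tachet des Combes, "Safe policy improvement with baseline bootstrapping," in *Proc. ICML*, 2019.

[15] T. Xu, Y. Liang, and G. Lan, "CRPO: A new approach for safe reinforcement learning with convergence guarantee," in *Proc. ICML*, 2021.

[16] Z. Mhammedi, "Sample and oracle efficient reinforcement learning for MDPs with linearly-realizable value functions," in *Proc. COLT*, 2025.

[17] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," in *Proc. FOCS*, 2016.

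[18] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *Proc. ITCS*, 2018.

[19] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *J. Mach. Learn. Res.*, vol. 22, no. 98, 2021.

## Appendix

### A. Proof of Lemma 1

Since $\mu=(1-\gamma)\sum_i\gamma^i\rho\bar P^i$, we have $\gamma^t\mu\bar P^t\le\mu$. For $t\ge1$, Jensen's inequality gives

$$\|\gamma^tP\bar P^{t-1}u\|^2\le\gamma^{2t}\,\mathbb E_{\mu\bar P^t}[u^2]\le\gamma^t\|u\|^2 .$$

Centering is an orthogonal projection in $L^2(\nu)$. Hence $\|K\|\le\sum_{t\ge1}\gamma^{t/2}\le2H$. By (3), $\|\mathcal A_\pi\|\le1+2H\sqrt N\le3H\sqrt N$.

The Bellman equation can be written as $V_\ell^\pi=\ell(\cdot,\bar\pi)+\gamma\bar PV_\ell^\pi+q_\ell^\pi(\cdot,\pi)$. Therefore

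$$V_\ell^\pi=V_\ell^{\bar\pi}+(I-\gamma\bar P)^{-1}q_\ell^\pi(\cdot,\pi).$$

Applying $\gamma P$, adding $\ell$, and centering gives the first identity. Integrating against $\rho$ gives the second. ∎

### B. Proof of Lemma 2

Drop the index $j$. For bounded $V$, let $\mathcal T_aV=r(\cdot,a)+\gamma PV(\cdot,a)$. Let $\mathcal T_+V$, $\mathcal T_-V$, and $\bar{\mathcal T}V$ be its maximum, minimum, and $\bar\pi$-average over $a$.

If $\mathcal T_-V\le V\le\mathcal T_+V$, then $V$ is the value function of a policy. Indeed, a suitable mixture of a maximizing and a minimizing action makes $V$ satisfy the Bellman equation. We construct two such functions.

Let $\xi=\theta/(6H)$. Define $\mathcal CV$ by clipping $\bar{\mathcal T}V+q^\pi(\cdot,\pi)$ to the interval

$$\big[\min(\bar{\mathcal T}V,\ \mathcal T_-V+\xi),\ \ \max(\bar{\mathcal T}V,\ \mathcal T_+V-\xi)\big].$$

The map $\mathcal C$ is built from maxima and minima of $\gamma$-contractions, so it is a $\gamma$-contraction in the sup norm. The function $V^\pi=\bar{\mathcal T}V^\pi+q^\pi(\cdot,\pi)$ lies between $\mathcal T_-V^\pi$ and $\mathcal T_+V^\pi$. Thus $\|\mathcal CV^\pi-V^\pi\|_\infty\le\xi$, and the fixed point $Y$ of $\mathcal C$ satisfies $\|Y-V^\pi\|_\infty\le\xi H$.

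We claim that at every state one of the following holds:

- (a) $\mathcal T_-Y+\xi/N\le Y\le\mathcal T_+Y-\xi/N$;
- (b) $Y=\bar{\mathcal T}Y$ and $u=0$.

Let $\Delta=\mathcal T_+Y-\mathcal T_-Y$. Since $\bar\pi\ge1/N$, the average $\bar{\mathcal T}Y$ is at least $\Delta/N$ away from both $\mathcal T_-Y$ and $\mathcal T_+Y$. If $Y>\bar{\mathcal T}Y$, the clipping forces $Y\le\mathcal T_+Y-\xi$. Then $\Delta\ge\xi$ and (a) holds. The case $Y<\bar{\mathcal T}Y$ is symmetric. If $Y=\bar{\mathcal T}Y$ and $u\ne0$, the range of $Q^\pi(s,\cdot)$ exceeds $\theta/2$. Then $\Delta\ge\theta/2-2\xi H\ge\xi$, and (a) holds again. This proves the claim.

Now put

$$Y'=Y+\frac{\xi}{2NH}(I-\gamma\bar P)^{-1}u .$$

Both $|Y'-Y|$ and $|\mathcal T_aY'-\mathcal T_aY|$ are at most $\xi/(2N)$. In case (a), this gives $\mathcal T_-Y'\le Y'\le\mathcal T_+Y'$. In case (b), we have $Y'-\bar{\mathcal T}Y'=\frac{\xi}{2NH}u=0$.

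Hence $Y=V^{\pi'}$ and $Y'=V^{\pi''}$ for some policies $\pi',\pi''$. Applying $\gamma P$ to $Y'-Y$ and centering gives $q^{\pi''}-q^{\pi'}=\frac{\xi}{2NH}Ku$. ∎

### C. Proof of Theorem 3

Fix a state and suppress it. The optimality condition of the mirror step gives

$$\alpha\langle g^t,\pi^\star-p^{t+1}\rangle+D(p^{t+1},p^t)\le D(\pi^\star,p^t)-D(\pi^\star,p^{t+1}).$$

Strong convexity gives $\alpha\langle g^t,p^{t+1}-p^t\rangle\le D(p^{t+1},p^t)+\alpha^2H^2/2$. Adding these inequalities and summing over $t$,

$$\frac1T\sum_{t<T}\langle g^t,\pi^\star-p^t\rangle\le\frac{D_0}{\alpha T}+\frac{\alpha H^2}2=H\sqrt{\frac{2D_0}T}\le\frac{\epsilon}{8H}.$$

Write $q^t=q_{j_t}^{\pi^t}$ and $e^t(s)=\max_a|\hat q^t_{j_t}(s,a)-q^t(s,a)|$. Step 3 of Algorithm 1 gives $|g^t-q^t|\le\theta+e^t$. Also, $\langle q^t,p^t-\pi^t\rangle=(1-c^t)\,q^t(s,p^t)$. Hence

$$\langle q^t,\pi^\star-\pi^t\rangle\le\langle g^t,\pi^\star-p^t\rangle+2\theta+2e^t+H(1-c^t).$$

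By Assumption 1, (3), and (6), the mean of $e^t$ under $d_\rho^{\pi^\star}$ is at most $\sqrt\kappa\,\|e^t\|\le\theta$. The mean of $1-c^t$ is at most $\epsilon/(8H^2)$. Now (2) yields

$$\frac1T\sum_{t<T}\big(V_{j_t}^{\pi^\star}(\rho)-V_{j_t}^{\pi^t}(\rho)\big)\le\frac\epsilon8+4H\theta+\frac\epsilon8=\frac\epsilon2 .$$

If $j_t\ge1$, then $V_{j_t}^{\pi^t}(\rho)<b_{j_t}-\epsilon/2$, so that summand exceeds $\epsilon/2$. Some $t$ must therefore have $j_t=0$ and a reward gap of at most $\epsilon/2$. Selecting by $\hat V_0^t$ loses at most another $\epsilon/2$. Every iterate with $j_t=0$ violates each constraint by at most $\epsilon$. ∎

### D. Proof of Lemma 4

Consider $n$ independent copies of a Hilbert-space vector of norm at most $R$. Their average has expected distance at most $R/\sqrt n$ from its mean. By McDiarmid's inequality, for $z\ge1$ this distance is at most $R(1+\sqrt{2z})/\sqrt n\le R\sqrt{6z/n}$, with probability at least $1-e^{-z}$.

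Each batch in Algorithm 2 is independent of $\psi$ and of the policy it evaluates. It supplies at most $2m+4$ averages, each with $R\le H/\tau$, using the Frobenius norm for $\hat M$. For $\hat\Sigma$, we use the Hilbert–Schmidt norm and $R=1$. There are at most $(2m+5)T/\tau$ averages in total. A union bound gives (iii) and

$$\|\hat\Sigma-\mathbb E_\nu[\phi\otimes\phi]\|\le\tau\eta/H\le\tau/2 .$$

Since every retained $\lambda_i$ is at least $\tau$, it follows that $\|\mathbb E_\nu[\psi\psi^\top]-I\|\le1/2$. This proves (i).

For (ii), take $w$ from Assumption 2 and set $x_i=\sqrt{\lambda_i}\langle w,e_i\rangle$. Then $|x|_{\mathcal H}\le W$. The part $w^\perp$ of $w$ orthogonal to $e_1,\dots,e_k$ satisfies

$$\|\langle w,\phi\rangle-f_x\|^2=\mathbb E_\nu\langle w^\perp,\phi\rangle^2\le\tfrac32\tau W^2\le\eta^2/4 .$$

The triangle inequality and $\epsilon_{\rm app}\le\eta/2$ complete the proof. ∎

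### E. Proof of Lemma 5

Choose coordinates in which $\|\cdot\|_*$ is Euclidean, and write $Ju=\mathbb E_\mu[u\chi]$ with $\chi\in L^2(\mu;\mathbb R^k)$. Taking $u=\operatorname{sign}\langle z,\chi\rangle$ shows that $\mathbb E_\mu|\langle z,\chi\rangle|\le\|z\|$ for all $z$.

Fix $X\succeq0$ with unit trace, and let $z$ be a centered Gaussian vector with covariance $X$. Then

$$\mathbb E_\mu\sqrt{\chi^\top X\chi}\le\sqrt2\;\mathbb E_z\mathbb E_\mu|\langle z,\chi\rangle|\le\sqrt2 .$$

Let $\mathcal G$ be the set of functions $g:S\to[0,1]$ with $\mathbb E_\mu[1-g]\le\beta/2$. By Markov's inequality, the indicator $g$ of $\{\sqrt{\chi^\top X\chi}\le2\sqrt2/\beta\}$ belongs to $\mathcal G$. It satisfies $\mathbb E_\mu[g\,\chi^\top X\chi]\le4/\beta$.

The matrices $\mathbb E_\mu[g\chi\chi^\top]$, $g\in\mathcal G$, form a bounded convex set. Apply the minimax theorem to its closure and the set of all such $X$. This gives a single $g\in\mathcal G$ with $\|\mathbb E_\mu[g\chi\chi^\top]\|\le4.5/\beta$.

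Put $B=\{g<1/2\}$. Then $\mu(B)\le\beta$ and $\|\mathbb E_\mu[1_{B^c}\chi\chi^\top]\|\le9/\beta$. The claim follows from the Cauchy–Schwarz inequality. ∎

### F. Proof of Lemma 6

*Choice of $B$.* Define an inner-product norm on $\mathbb R^k$ by

$$\|v\|_*^2:=\min_x\Big\{\frac{|x|_{\mathcal H}^2}{8\Lambda^2W^2}+\frac{\|v-\Psi f_x\|^2}{4\zeta^2}\Big\}.$$

Let $Ju=\Psi K(1_Uu)$. By (10) and $\|\Psi\|\le\sqrt2$, we have $\|Ju\|_*\le1$ whenever $|u|\le1$. Take $B$ from Lemma 5. It does not depend on $\pi$ or $y$. Now fix $\pi$ and $y$ as in the statement, with $\|M_\pi^\top y\|\le2\sigma$.

*Near-orthogonality to bounded functions.* We show that, for all $x$,

$$|\langle y,\Psi f_x\rangle|\le21H\sigma\,\|f_x\|_\infty. \tag{11}$$

By scaling, assume $\|f_x\|_\infty\le1$. Use $\ell=f_x$ as a reward and let $F=q_\ell^\pi$, so that $|F|\le2H$. Since $\ell$ is centered, $q_\ell^{\bar\pi}=\ell$. Lemma 1 gives

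$$\mathcal A_\pi F=f_x,\qquad\text{that is,}\qquad F=f_x+K[F(\cdot,\pi)].$$

The function $F(\cdot,\pi)$ vanishes outside $U$, because $F$ is centered and $\pi=\bar\pi$ there. By (10), some $z$ satisfies $\|F-f_z\|\le2H\zeta$. Lemma 4(i) then gives $\|z\|\le\sqrt2(2H+2H\zeta)\le6H$. By (9),

$$\Psi f_x=M_\pi z+\Psi\mathcal A_\pi(F-f_z).$$

Therefore $|\langle y,\Psi f_x\rangle|\le12H\sigma+6\sqrt2H^2\sqrt N\zeta\le21H\sigma$, which is (11).

*Localization.* Let $u=f_y(\cdot,\pi)$. It vanishes outside $U$, and $\|u\|\le\sqrt{2N}$. Since $\langle y,M_\pi y\rangle=\|f_y\|^2-\langle y,Ju\rangle$,

$$\langle y,Ju\rangle\ge\tfrac12-2\sigma\ge0.499. \tag{12}$$

Let $v=J(1_{B^c}u)$. Lemma 5 gives $\|v\|_*\le R:=3\sqrt{2N/\beta}$. By the definition of this norm, some $x$ satisfies

$$\|f_x\|_\infty\le|x|_{\mathcal H}\le3\Lambda WR,\qquad \|v-\Psi f_x\|\le2\zeta R.$$

Using (11), $\zeta\le\sigma$, and (8),

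$$\langle y,v\rangle\le(63H\Lambda W+2)\,\sigma R\le\frac{65\cdot3\sqrt2}{2000}<0.14 .$$

Subtracting this from (12),

$$\tfrac13\le\langle y,J(1_Bu)\rangle\le\|\Psi\|\,\|K\|\,\|1_Bu\|\le3H\|1_Bu\| .$$

This is the claimed bound. ∎

### G. Proof of Lemma 7

*Filtering.* Take $B$ from Lemma 6. Every policy formed in Algorithm 2 equals $\bar\pi$ outside the complete set. At a filter step, $\|M_\pi^\top y\|\le\sigma+\eta\le2\sigma$. The gate stays in $[0,1]$ because $f_y^2\le1/\tau$.

Since $f_y(\cdot,\pi)=c\,f_y(\cdot,p)$ and $c\ge c^2$, the step lowers $\mathbb E_\mu[1_Bc]$ by

$$\tau\,\mathbb E_\mu\big[1_B\,c\,f_y(\cdot,p)^2\big]\ge\tau\|1_Bf_y(\cdot,\pi)\|^2\ge\frac{\tau}{81H^2}.$$

Initially $\mathbb E_\mu[1_Bc]\le\beta$, so there are at most $81H^2\beta/\tau$ filter steps. As $1+81H^2\beta/\tau\le1/\tau$, the algorithm does not abort.

Each step lowers $\mathbb E_\mu[c]$ by at most $\tau\|f_y(\cdot,p)\|^2\le2N\tau$. The returned gate thus satisfies

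$$\mathbb E_\mu[1-c]\le162NH^2\beta\le\frac{\epsilon}{8\kappa H^2}.$$

*Action values.* For the final policy $\pi$, Lemma 4(ii) gives an $x$ with $\|q_j^\pi-f_x\|\le\eta$. Then $\|x\|\le\sqrt2(H+\eta)\le3H$. By Lemma 1 and (9), $v_j-M_\pi x=\Psi\mathcal A_\pi(q_j^\pi-f_x)$. With Lemma 4(iii),

$$\|\hat v_j-\hat Mx\|\le\eta+3\sqrt2H\sqrt N\eta+3H\eta\le9H\sqrt N\eta .$$

The stopping test gives $\|\hat x_j-x\|\le9H\sqrt N\eta/\sigma=9\eta/\zeta$. Hence

$$\|\hat q_j-q_j^\pi\|\le\eta+9\sqrt2\,\eta/\zeta\le14\eta/\zeta=\omega .$$

Since $\zeta\le\sqrt\beta\le1/\sqrt{\kappa N}$ and $\Lambda\ge1/\theta$, we have $\omega\le\theta/\sqrt{\kappa N}$.

*Values.* We have $\|\hat x_j\|\le\sqrt2(H+\omega)\le3H$ and $4H\eta\le\omega$. Lemma 1, Lemma 4(iii), and (3) give

$$|\hat V_j-V_j^\pi(\rho)|\le H\big(\eta+3H\eta+\sqrt N\omega\big)\le2H\theta\le\epsilon/4 .$$

All three conditions in (6) hold. ∎

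### H. Proof of Theorem 8

On the event of Lemma 4, we show by induction that $S_t$ is complete for all $t<T$. This is trivial for $S_0=\emptyset$.

Suppose $S_0,\dots,S_{t-1}$ are complete. By (5) and Lemma 7, the first $t$ critics have error at most $\omega$. For $i<t$, let

$$G_i=\{s:\max_a|q_{j_i}^{\pi^i}(s,a)|>\theta/2\}.$$

On $E_i\setminus G_i$, the critic errs by more than $\theta/2$ at some action. Markov's inequality and (3) give $\mu(E_i\setminus G_i)\le4N\omega^2/\theta^2$.

Let $|u|\le1_{S_t}$. Split $u$ into disjointly supported parts, $u=\sum_{i<t}u_i+u'$, with $u_i$ supported on $G_i$ and $u'$ supported on $\bigcup_{i<t}(E_i\setminus G_i)$. Then $\|u'\|\le2\sqrt{TN}\,\omega/\theta$.

By Lemmas 2 and 4(ii), each $Ku_i$ is within $2\Lambda\eta/T$ of some $f_{x_i}$ with $|x_i|_{\mathcal H}\le2\Lambda W/T$. For $x=\sum_ix_i$, we obtain $|x|_{\mathcal H}\le2\Lambda W$ and

$$\|Ku-f_x\|\le2\Lambda\eta+\frac{4H\sqrt{TN}\,\omega}{\theta}\le\Big(\frac17+\frac13\Big)\Lambda\omega\le\zeta .$$

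Thus $S_t$ is complete. Lemma 7 now applies at every iteration, and Theorem 3 gives (7).

The method uses at most $1+T/\tau$ batches. The map $\psi$ is computed from the $n\times n$ Gram matrix of the first batch and inner products with that batch. Computing a policy at a state takes $\psi(s,\cdot)$, at most $T$ mirror steps, and at most $1/\tau$ gate factors. All other linear algebra is in dimension $k\le1/\tau$. Since $|A|\le N$, the time bounds follow. ∎

### I. Proof of Corollary 9

Run Algorithm 1 with $j_t=0$ throughout. Replace the mirror step by setting $p^{t+1}=\pi$ on $S_{t+1}$ and $p^{t+1}=\bar\pi$ elsewhere. The induction in Appendix H uses the policy update only through (5), so (6) holds for all $t$.

Use the notation of Appendix C. The quantity $|q^t(s,\pi)-q^t(s,p^t)|$ is zero on $S_t$, at most $H$ on $S_{t+1}\setminus S_t$, and at most $\theta+e^t(s)$ elsewhere. By (2) and (6),

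$$|V_0^\pi(\rho)-\hat V_0^t|\le\kappa H^2\mu(S_{t+1}\setminus S_t)+2H\theta+\frac\epsilon8+\frac\epsilon4 .$$

The sets $S_{t+1}\setminus S_t$ are disjoint, so more than half of them have measure at most $2/T$. For those $t$, the right side is at most $5\epsilon/8$. The median of $\hat V_0^0,\dots,\hat V_0^{T-1}$ is therefore within $\epsilon$ of $V_0^\pi(\rho)$. ∎
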